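\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newdefinition{example}[thm]{Example}
\newdefinition{defn}[thm]{Definition}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\begin{frontmatter}
\title{On the least numbers of capacitors and inductors in continuously tunable reciprocal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hughes determined the least numbers of capacitors and inductors in a network of resistors, inductors, capacitors and transformers with a given driving-point behavior. We show that both numbers can double for a one-port when a single network is to be tuned continuously through a family of behaviors. For any compact continuous family of strictly passive reciprocal $n$-port behaviors of constant order $d$, controllable or not, we characterize the two least numbers and show that they are attained together. If $p$ is the largest number of capacitors needed by a member of the family, and the parameters range over a polyhedron of dimension at most $k$, then the worst case is exactly $\min\{p+k,\,nd,\,2np\}$ capacitors, and likewise for inductors. If the parameters range over a $k$-dimensional cube, then there is no increase for controllable families, but uncontrollable members can force $k-1$ additional elements of each kind, and no more.
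\end{abstract}
\end{frontmatter}

\section{Introduction}
In a network of resistors, inductors, capacitors and transformers (an RLCT network), the capacitors and inductors correspond to the states of even and odd parity in a signature symmetric realization \cite{YT,JW,AV}. For a given impedance, their least numbers are given by the inertia of a Bezoutian matrix \cite{BA,HS}. Hughes \cite{H18} extended this result to behaviors that need not be controllable, by showing that each uncontrollable mode adds one to both numbers (see \cite{HB} for a survey). The networks in \cite{HRB} attain these bounds, so no improvement is possible for a single behavior.

The situation changes if the behavior depends on parameters, and one network must realize every member of the family by continuous adjustment of its element values, as in a tunable filter. Consider the impedances
\begin{equation}
Z_{\theta}(\xi) = 2 + \frac{(\xi+1)\cos\theta + \sin\theta}{(\xi+1)^{2}+1}, \qquad \theta \in \R/2\pi\mathbb{Z}. \label{eq:ex}
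\end{equation}
Each of these needs one capacitor and one inductor, but we will see that a tunable RLCT network for the whole circle needs two of each. It is a classical observation that topology can obstruct the continuous choice of a \emph{minimal} realization. Hazewinkel \cite{Haz} treated multivariable systems without symmetry; Brockett \cite{Bro} and Segal \cite{Seg} studied the spaces of scalar transfer functions of given degree and Cauchy index; and the obstruction for symmetric realizations goes back to Byrnes and Duncan \cite{BD} (see also \cite{Byr}). We know of no earlier work that counts the states of each parity needed to overcome this obstruction, or that treats passive families whose members may lose controllability.

In this paper we obtain these counts for compact continuous families of strictly passive reciprocal behaviors of constant order $d$. For one-ports, Theorem \ref{thm:crit} says that $c$ capacitors and $\ell$ inductors suffice if and only if
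\begin{equation*}
-V(\theta)V(\theta)^{T} < \Bez(Q_{\theta},P_{\theta}) < U(\theta)U(\theta)^{T} \quad \text{for all } \theta,
\end{equation*}
for some continuous matrices $U$ and $V$ with $c$ and $\ell$ columns. A similar criterion holds for $n$-ports, and it reduces to the result of \cite{H18} when there is only one parameter value. Theorem \ref{thm:worst} then determines exactly how far the bounds of \cite{H18} can be raised, for every number of ports, order, and number of parameters. In particular, a family of controllable one-ports can require $2d$ storage elements, although $d$ suffice if gyrators are allowed. Also, neither bound can increase by a factor of more than $2n$, however large the order and the number of parameters. Theorem \ref{thm:cube} concerns parameters that range over a cube, where any increase is due to uncontrollable members of the family. Finally, Theorem \ref{thm:approx} shows that, for controllable families, the lower bounds survive small errors in the frequency response. We do not count resistors or transformers, our constructions use variable turns ratios, and switching is not allowed.

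\section{Notation and preliminaries}
We write $H^{T}$ and $H^{*}$ for the transpose and conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\im$ for the imaginary unit. A contraction is a matrix of norm at most one. For a rational matrix $H$, $\|H\|_{\infty}$ is the supremum of $\|H(\xi)\|$ over $\operatorname{Re}\xi>0$. Block column and block diagonal matrices are written $\col(\cdot)$ and $\diag(\cdot)$, and $H^{+} := (H^{T}H)^{-1}H^{T}$ if $H$ is real with full column rank. If $T$ is real symmetric, then $\pi(T)$ and $\nu(T)$ count its positive and negative eigenvalues. If $f$ is continuous, then $f(T)$ is defined by the spectral theorem, and it depends continuously on $T$. A polyhedron is the space of a finite simplicial complex.

An $n$-port behavior is a set
\begin{equation}
\mathcal{B} = \{(\mathbf{i},\mathbf{v}) \mid P(\ddt)\mathbf{i} = Q(\ddt)\mathbf{v}\}, \qquad P,Q \in \R^{n\times n}[\xi], \label{eq:beh}
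\end{equation}
where $[P \;\; {-}Q]$ has normal rank $n$. We use smooth trajectories. Nothing is lost by this, since they determine $[P \;\; {-}Q]$ up to a unimodular left factor. The number $\zeta(Q,P)$ of uncontrollable modes is the degree of the determinant of a greatest common left divisor of $P$ and $Q$, and $\mathcal{B}$ is controllable if $\zeta(Q,P)=0$. The matrix $\Bez(Q,P)$ has as its $(i,j)$ block the coefficient of $\xi^{i-1}\eta^{j-1}$ in
\begin{equation*}
\big(Q(\xi)P(\eta)^{T} - P(\xi)Q(\eta)^{T}\big)/(\xi-\eta).
\end{equation*}
In terms of the waves $\mathbf{a} = (\mathbf{v}+\mathbf{i})/2$ and $\mathbf{b} = (\mathbf{v}-\mathbf{i})/2$, the equation in (\ref{eq:beh}) reads $(P+Q)(\ddt)\mathbf{b} = (P-Q)(\ddt)\mathbf{a}$. We call $\mathcal{B}$ \emph{strictly passive} if $\det(P+Q)$ has no zeros in the closed right half-plane and the scattering function $S := (P+Q)^{-1}(P-Q)$ satisfies $\|S\|_{\infty}<1$. Its \emph{order} is then $d := \deg\det(P+Q)$, and it is \emph{reciprocal} if and only if $S = S^{T}$ (see \cite[Theorem 7]{HRB}).

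It is convenient to describe behaviors by equations of the form
\begin{equation}
(1+\ddt)\mathbf{x} = (1-\ddt)(A\mathbf{x}+B\mathbf{a}), \quad \mathbf{b} = C\mathbf{x}+D\mathbf{a}, \qquad M := \begin{bmatrix}A&B\\C&D\end{bmatrix}. \label{eq:model}
\end{equation}
We call the real matrix $M$ a \emph{model} of the behavior obtained by eliminating $\mathbf{x}$, and we call it observable if the pair $(C,A)$ is. Its scattering function is
\begin{equation}
S(\xi) = D + zC(I-zA)^{-1}B, \qquad z = (1-\xi)/(1+\xi). \label{eq:S}
\end{equation}
A strictly passive behavior of order $d$ has an observable model with $d$ states, which is unique up to similarity (note A1).

\begin{defn}[Admissible family]
Let $\Theta$ be a nonempty compact metric space. A family $(\mathcal{B}_{\theta})_{\theta\in\Theta}$ of $n$-port behaviors is \emph{admissible of order} $d \geq 1$ if (i) each $\mathcal{B}_{\theta}$ is reciprocal and strictly passive with order $d$; and (ii) near each point of $\Theta$, an observable model of $\mathcal{B}_{\theta}$ with $d$ states can be chosen continuously in $\theta$.
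\end{defn}

For $n=1$, condition (ii) says that the coefficients of $P_{\theta}$ and $Q_{\theta}$ are continuous when $P_{\theta}+Q_{\theta}$ is made monic. We usually omit $\theta$ from the notation, and relations are then understood to hold for every $\theta$.

Let $\Ob := \col(C, CA, \ldots, CA^{d-1})$. Two local models are related by the continuous change of coordinates $G = \Ob_{2}^{+}\Ob_{1}$. Their state spaces therefore fit together to form a vector bundle $X$ of rank $d$ over $\Theta$, called the \emph{state bundle}. A \emph{map} $U:\R^{m}\to X$, a \emph{map} $W:X\to\R^{m}$, and a \emph{form} $T$ are given locally by continuous matrices, with $T$ symmetric, which transform as
\begin{equation*}
U \mapsto GU, \qquad W \mapsto WG^{-1}, \qquad T \mapsto GTG^{T}.
\end{equation*}
Given a form $Y>0$, we can use local coordinates in which $Y=I$, and we call this \emph{normalizing} $Y$. The changes of coordinates are then orthogonal, so transposes, norms, eigenspaces and functions of forms have a global meaning.

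\section{Tunability and minimality}
\label{sec:main}
In this section we define tunable networks and state our results. Consider an $n$-port RLCT network with $c$ capacitors and $\ell$ inductors, and scale these to unit value by transformers. Removing them leaves a $(c+\ell+n)$-port of resistors and transformers, whose scattering matrix $R$ is a real symmetric contraction. The original network has the model
\begin{equation}
\hat{M} = \begin{bmatrix}\hat{A}&\hat{B}\\ \hat{C}&\hat{D}\end{bmatrix} = \diag(\Sigma, I_{n})\,R, \qquad \Sigma := \diag(I_{c},-I_{\ell}), \label{eq:net}
\end{equation}
so $\hat{A}\Sigma = \Sigma\hat{A}^{T}$ and $\hat{B} = \Sigma\hat{C}^{T}$ (note A3).

\begin{defn}[Tunable network]
\label{def:tun}
A \emph{tunable} RLCT network over $\Theta$ is a family of RLCT networks, each with $c$ capacitors and $\ell$ inductors, for which $R$ is a continuous function of $\theta$. It \emph{realizes} $(\mathcal{B}_{\theta})$ if its driving-point behavior is $\mathcal{B}_{\theta}$ for every $\theta$.
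\end{defn}

This covers every fixed RLCT circuit whose resistances, inductances and capacitances are positive continuous functions of $\theta$. The turns ratios may also vary, provided that the interconnection constraints vary continuously, so that no transformer acts as a switch. Conversely, every continuous symmetric contraction $R$ is obtained from a fixed circuit in which only the turns ratios vary, and these vary continuously (note A4).

The starting point is the following result of Hughes \cite[Theorem 9 and Remark 10]{H18}.
\begin{lem}
\label{lem:H}
Let $\mathcal{B}$ in (\ref{eq:beh}) be passive and reciprocal. Among its RLCT realizations, the least number of capacitors is $\pi(\Bez(Q,P))+\zeta(Q,P)$, and the least number of inductors is $\nu(\Bez(Q,P))+\zeta(Q,P)$.
\end{lem}

For an admissible family, we denote the maxima over $\theta$ of these two numbers by $p$ and $q$, and we call them the \emph{pointwise counts}. They are the lower bounds that Lemma \ref{lem:H} provides for a tunable network. To improve on them, we regard the Bezoutian as a form. The next lemma is proved in Section \ref{sec:form}.

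\begin{lem}
\label{lem:T}
An admissible family has a unique form $T$ such that
\begin{equation}
AT = TA^{T} \quad\text{and}\quad B = TC^{T}. \label{eq:T}
\end{equation}
At each $\theta$, $\pi(T) = \pi(\Bez(Q,P))$, $\nu(T) = \nu(\Bez(Q,P))$ and $\dim\ker T = \zeta(Q,P)$. If $n=1$, then $X$ has global coordinates in which $T = \Bez(Q,P)$.
\end{lem}

We call $T$ the \emph{Bezoutian form} of the family. Lemma \ref{lem:T} shows that $\max\{p,q\} \leq d \leq p+q$.

\begin{defn}[Majorant rank]
The \emph{majorant rank} $\kappa(T)$ of a form $T$ is the least $m \geq 0$ for which there is a map $U:\R^{m}\to X$ with $UU^{T}>T$.
\end{defn}

If $\Theta$ is a point, then $\kappa(T) = \pi(T)+\dim\ker T$. So, for strictly passive behaviors, our first theorem contains Lemma \ref{lem:H}.

\begin{thm}
\label{thm:crit}
An admissible family with Bezoutian form $T$ is realized by a tunable RLCT network with $c$ capacitors and $\ell$ inductors if and only if
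\begin{equation*}
c \geq \kappa(T) \quad\text{and}\quad \ell \geq \kappa(-T).
\end{equation*}
\end{thm}

In particular, additional capacitors never save an inductor, or vice versa. The next theorem gives the largest possible values of the two minima.

\begin{thm}
\label{thm:worst}
For admissible families of $n$-port behaviors with order $d$ and pointwise counts $p$ and $q$, the following hold.
\begin{enumerate}
\item $\kappa(T) \leq n\min\{d,2p\}$ and $\kappa(-T) \leq n\min\{d,2q\}$. If $\Theta$ is a polyhedron of dimension at most $k$, then
\begin{equation}
\kappa(T) \leq \min\{p+k,\,nd,\,2np\} \quad\text{and}\quad \kappa(-T) \leq \min\{q+k,\,nd,\,2nq\}. \label{eq:worst}
\end{equation}
\item Let $n,d\geq 1$ and $k,p,q \geq 0$ be any integers with $\max\{p,q\}\leq d\leq p+q$. Then there is an admissible family of controllable behaviors, over a polyhedron of dimension at most $k$, for which both inequalities in (\ref{eq:worst}) are equalities. If $d=p+q$, then the polyhedron can be taken to be connected.
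\end{enumerate}
\end{thm}

A device with $k$ independent controls, each of which has two end stops, has a cube as its parameter space. Here controllability is decisive.

\begin{thm}
\label{thm:cube}
For admissible families over $\Theta=[0,1]^{k}$ with $k\geq 1$, the following hold.
\begin{enumerate}
\item If every $\mathcal{B}_{\theta}$ is controllable, then $\kappa(T)=p$ and $\kappa(-T)=q$.
\item In all cases, $\kappa(T)\leq p+k-1$ and $\kappa(-T)\leq q+k-1$.
\item For each $k\geq 2$, there is an admissible family of one-ports of order $2k$ with $p=q=k+1$ and $\kappa(T)=\kappa(-T)=2k$.
\end{enumerate}
\end{thm}

We emphasize that $p$ and $q$ already include the capacitor and the inductor that Lemma \ref{lem:H} assigns to each uncontrollable mode. The $k-1$ elements of each kind in part 3 are additional to these.

\begin{thm}
\label{thm:approx}
For every admissible family of controllable behaviors there is an $\epsilon>0$ with the following property. If the scattering function $\hat{S}_{\theta}$ of a tunable RLCT network satisfies $\|\hat{S}_{\theta}-S_{\theta}\|_{\infty}\leq\epsilon$ for all $\theta$, then the network has at least $\kappa(T)$ capacitors and at least $\kappa(-T)$ inductors.
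\end{thm}

These four theorems are proved in Section \ref{sec:proofs}, using properties of the Bezoutian form that we establish in Section \ref{sec:form}.

\begin{example}
The impedances in (\ref{eq:ex}) satisfy $|Z_{\theta}-2|\leq 1$ in the closed right half-plane, so they define an admissible family of controllable behaviors of order two. After a constant change of coordinates,
\begin{equation*}
T = \begin{bmatrix}-\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},
\end{equation*}
so $p=q=1$. The vector $x(\theta) = \col(\sin\frac{\theta}{2},\cos\frac{\theta}{2})$ satisfies $Tx=x$. If a continuous $2\pi$-periodic vector $u$ satisfied $uu^{T}>T$, then $u^{T}x$ would never vanish, which is impossible since $x(2\pi)=-x(0)$. Hence $\kappa(T)=2$, and similarly $\kappa(-T)=2$.
\end{example}

\begin{rem}
For one-ports, the increase is caused entirely by reciprocity. Indeed, $X$ is trivial by Lemma \ref{lem:T}, so note A5 gives a global continuous model with $d$ states and $\|M\|<1$. Then $M$ is the scattering matrix of a network of resistors, transformers and gyrators, and terminating this in $d$ unit capacitors realizes the family. Without gyrators, part 2 of Theorem \ref{thm:worst} with $n=1$ and $p=q=k=d/2$ gives a family that needs $d$ capacitors \emph{and} $d$ inductors. For a single behavior, gyrators reduce the total number of storage elements only if there are uncontrollable modes \cite[Remark 10]{H18}. For this family they halve it, although every member is controllable.
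\end{rem}

\section{The Bezoutian form and its majorant rank}
\label{sec:form}

\noindent{\bf PROOF OF LEMMA \ref{lem:T}.} Let $\mathcal{C} := [B \;\; AB \;\cdots\; A^{d-1}B]$. Any solution of (\ref{eq:T}) satisfies $\mathcal{C} = T\Ob^{T}$, so it is unique. Since $S$ is symmetric, so are the matrices $CA^{j}B$, and hence so are the block Hankel matrices $\Ob\mathcal{C}$ and $\Ob A\mathcal{C}$. Thus $T := \Ob^{+}(\Ob\mathcal{C})(\Ob^{+})^{T} = \mathcal{C}(\Ob^{+})^{T}$ is symmetric and continuous, and $\mathcal{C} = \Ob^{+}\mathcal{C}^{T}\Ob^{T} = T\Ob^{T}$. This gives $B=TC^{T}$. It also shows that $\Ob AT\Ob^{T}$, and therefore $AT$, is symmetric. By uniqueness, $T$ transforms as a form. Since $T$ and $\mathcal{C}$ have the same rank, $\dim\ker T=\zeta(Q,P)$ by note A1.

Next, let $\Phi(\xi) := (P+Q)(\xi)\,C\big((1+\xi)I-(1-\xi)A\big)^{-1}$. By (\ref{eq:S}), (\ref{eq:T}) and the resolvent identity,
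\begin{equation*}
(P+Q)(\xi)\big(S(\xi)-S(\eta)^{T}\big)(P+Q)(\eta)^{T} = 2(\eta-\xi)\Phi(\xi)T\Phi(\eta)^{T}.
\end{equation*}
The left-hand side equals $2(P(\xi)Q(\eta)^{T}-Q(\xi)P(\eta)^{T})$. In the notation of note A1, $\Phi = (P+Q)C_{w}(\xi I-A_{w})^{-1}$. This is a polynomial matrix, because $(P+Q)(\ddt)$ annihilates the free responses $C_{w}e^{tA_{w}}$. Its columns are independent over $\R$ by observability. So the block column $\hat{\Phi}$ of its coefficients has full column rank, and $\Bez(Q,P) = \hat{\Phi}T\hat{\Phi}^{T}$ up to zero rows and columns. This gives the inertia of $T$. If $n=1$ and $P+Q$ is monic, then $\Phi$ has degree less than $d$, and $\hat{\Phi}:X\to\R^{d}$ is an invertible map, which provides the global coordinates. \qed

\medskip
For the rest of this section, we normalize some form $Y>0$. We let $E_{\tau}(\theta)$ be the span of the eigenvectors of $T(\theta)$ with eigenvalue at least $\tau$, so $p = \max_{\theta}\dim E_{0}(\theta)$. Note that $\dim E_{0}(\theta)$ can jump at an uncontrollable member of the family, so $E_{0}$ need not be a vector bundle.

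\begin{lem}
\label{lem:equiv}
The following are equivalent.
\begin{enumerate}
\item $\kappa(T)\leq m$.
\item There is a map $W:X\to\R^{m}$ that is injective on $E_{0}(\theta)$ for every $\theta$.
\item There is a map $W:X\to\R^{m}$ such that $T$ is negative definite on $\ker W$ for every $\theta$.
\end{enumerate}
\end{lem}

\begin{pf}
$1\Rightarrow 2$. If $UU^{T}>T$, then take $W=U^{T}$, with zero rows added if necessary.

$2\Rightarrow 3$. There is a $\tau>0$ such that $W$ is injective on $E_{-\tau}(\theta)$ for all $\theta$. Otherwise, there are points $\theta_{j}$ and unit vectors $x_{j}\in\ker W(\theta_{j})$ with $\|\min(T(\theta_{j}),0)x_{j}\|\leq 1/j$, and a limit point of this sequence contradicts condition 2. The kernel of $W\max(T+\tau I,0)$ is then spanned by the eigenvectors of $T$ with eigenvalue at most $-\tau$.

$3\Rightarrow 1$. On the compact set of pairs $(\theta,x)$ with $\|x\|=1$ and $x^{T}Tx\geq 0$, the function $\|Wx\|$ is bounded away from zero. Hence $\lambda^{2}W^{T}W>T$ for large $\lambda$. \qed
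\end{pf}

The bounds in terms of the number of parameters follow from general position.

\begin{lem}
\label{lem:dim}
If $\Theta$ is a polyhedron of dimension at most $k$, then $\kappa(T)\leq p+k$. If $\Theta=[0,1]^{k}$ with $k\geq 1$, then $\kappa(T)\leq p+k-1$.
\end{lem}

\begin{pf}
Given $\theta_{0}$, choose $\tau>0$ such that $T(\theta_{0})$ has no eigenvalue in $[-\tau,0)$. Near $\theta_{0}$, the spaces $E_{-\tau}(\theta)$ form a subbundle of rank $\dim E_{0}(\theta_{0})$ that contains $E_{0}(\theta)$. Now let $K\subseteq\Theta$ be a subpolyhedron on which $\dim E_{0}\leq r$. Subdivide $K$ until each closed simplex lies in one of these neighborhoods with $\theta_{0}\in K$, and apply note B1 to each simplex. A finite intersection of open dense sets is dense, so we obtain:
\begin{quote}
$(\ast)$ if $m\geq r+k$, then the maps $W:X\to\R^{m}$ that are injective on $E_{0}(\theta)$ for all $\theta\in K$ are dense.
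\end{quote}
The first claim follows from Lemma \ref{lem:equiv}, with $K=\Theta$ and $r=p$.

For the second claim we may assume that $p\geq 1$. Let $\lambda_{1}\geq\cdots\geq\lambda_{d}$ be the eigenvalues of $T$, and let $\lambda_{d+1}:=-\infty$. The closed set $\{\lambda_{p}\geq 0\}$ lies in the open set $\{\lambda_{p}>\lambda_{p+1}\}$. Triangulate the cube so finely that the union $K_{1}$ of the closed simplices that meet the first set lies in the second. Let $K$ be the union of the other closed simplices. Over $K_{1}$, the eigenvectors for $\lambda_{1},\ldots,\lambda_{p}$ span a subbundle $E\supseteq E_{0}$ of rank $p$. By note B2, there is an injective map from $E$ to $\R^{p+k-1}$, and this extends to a map $W:X\to\R^{p+k-1}$ over $\Theta$. Injectivity on $E$ is preserved by small perturbations. On $K$ we have $\dim E_{0}\leq p-1$, so $(\ast)$ provides a perturbation of $W$ that satisfies condition 2 of Lemma \ref{lem:equiv}. \qed
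\end{pf}

The next bound involves neither $\Theta$ nor $d$. No such bound holds for general forms (consider note B3 with $r=1$), so the proof must use the dynamics. We perturb $\im A$ by an output injection that turns (\ref{eq:T}) into a Lyapunov equation. The second step is a version of the inertia theorem for such equations \cite{Wim}.

\begin{lem}
\label{lem:2np}
The Bezoutian form of an admissible family satisfies $\kappa(T)\leq 2np$.
\end{lem}

\begin{pf}
If $p=0$, then $T<0$ and $\kappa(T)=0$. So let $p\geq 1$, and let $F := \im A-BC$. The pair $(C,F)$ is observable, and (\ref{eq:T}) gives
\begin{equation}
FT+TF^{*} = -2BB^{T}. \label{eq:lyap}
\end{equation}
Let $N_{+}$ and $N_{-}$ be the spectral subspaces of $F^{*}$ in $\C^{d}$ for the open right and left half-planes. Along $x(t)=e^{tF^{*}}x$ we have $\ddt(x(t)^{*}Tx(t)) = -2\|B^{T}x(t)\|^{2}$, so
\begin{equation}
x^{*}Tx = -2\int_{-\infty}^{0}\|B^{T}x(t)\|^{2}dt \;\; (x\in N_{+}), \qquad x^{*}Tx = 2\int_{0}^{\infty}\|B^{T}x(t)\|^{2}dt \;\; (x\in N_{-}). \label{eq:int}
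\end{equation}

{\bf Step 1: $T$ is negative definite on the real vectors in $N_{+}$.} Suppose that $x\in N_{+}$ is real and $x^{T}Tx\geq 0$. By (\ref{eq:int}), $B^{T}x(t)=0$ for $t\leq 0$. Since $F^{*} = -\im A^{T}-C^{T}B^{T}$, it follows that $x(t) = e^{-\im tA^{T}}x$ for $t\leq 0$. Thus $e^{-\im tA^{T}}x\to 0$ as $t\to-\infty$. Taking complex conjugates gives the same limit as $t\to+\infty$. Hence $x=0$.

{\bf Step 2: $\dim N_{+}\geq\nu(T)\geq d-p$.} Since $B^{T}=CT$, equation (\ref{eq:lyap}) shows that $\ker T$ is invariant under $F^{*}$. Suppose that $F^{*}x-\im\omega x\in\ker T$ with $\omega$ real. Then $\operatorname{Re}(x^{*}TF^{*}x)=0$, so $B^{T}x=0$ by (\ref{eq:lyap}). Thus $C(Tx)=0$ and $F(Tx) = -TF^{*}x = -\im\omega Tx$, and observability gives $Tx=0$. So $F^{*}$ has no imaginary axis eigenvalue on $\C^{d}/\ker T$, whence $\C^{d} = N_{+}+N_{-}+\ker T$. By (\ref{eq:int}), $T$ is non-negative on $N_{-}+\ker T$, which has codimension at most $\dim N_{+}$. This proves the claim.

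{\bf Step 3: construction of $W$.} For $\tau>0$, let $V_{\tau}(\theta)$ be the spectral subspace of $F$ for the eigenvalues with real part at most $\tau$. Its orthogonal complement lies in $N_{+}$. Given $\theta_{0}$, take $\tau>0$ smaller than every positive real part of an eigenvalue of $F(\theta_{0})$. Near $\theta_{0}$, $V_{\tau}$ is then a subbundle of rank $d-\dim N_{+}(\theta_{0})\leq p$. Choose a finite cover by such neighborhoods, with thresholds $\tau_{j}$ and a subordinate partition of unity $(\psi_{j})$. Let $G := \sum_{j}\psi_{j}G_{j}$, where $G_{j}$ is the orthogonal projector onto $V_{\tau_{j}}$. At each $\theta$ the spaces $V_{\tau_{j}}$ are nested, so the range of $G$ is the largest of those with $\psi_{j}(\theta)>0$. This range is therefore $F$-invariant and has dimension at most $p$, and $\ker G\subseteq N_{+}$. By observability and the Cayley--Hamilton theorem, $\col(C,CF,\ldots,CF^{p-1})$ is injective on the range of $G$. Hence the complex $np\times d$ matrix
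\begin{equation*}
W_{0} := \col(C,CF,\ldots,CF^{p-1})\,G
\end{equation*}
has its kernel in $N_{+}$. The changes of coordinates are real, so $W := \col(\operatorname{Re}W_{0},\operatorname{Im}W_{0})$ is a map $X\to\R^{2np}$. Its kernel consists of real vectors in $N_{+}$. Step 1 and Lemma \ref{lem:equiv} complete the proof. \qed
\end{pf}

The last two lemmas of this section will be used to construct networks. In the classical synthesis of a controllable behavior, one passes from an arbitrary storage function to the one given by $|T|$ (see \cite{YT,AV}). But $|T|$ is singular at an uncontrollable member of the family. We show that this can be repaired by a change that affects only the eigenvalues near zero.

\begin{lem}
\label{lem:store}
Suppose that $\|M\|\leq\rho<1$ for all $\theta$, and let $0<\epsilon\leq 1$. Choose $\eta>0$ with $\rho^{2}(1+\eta/\epsilon)<1$, and let $f(t) := |t|+\eta\max(0,1-|t|/\epsilon)$. Then $f(T)>0$ and
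\begin{equation*}
M\diag(f(T),I)M^{T} < \diag(f(T),I).
\end{equation*}
\end{lem}

\begin{pf}
Let $\tilde{T} := \diag(T,I)$ and $\tilde{Y} := \diag(f(T),I)$. By (\ref{eq:T}) and $D=D^{T}$, the matrix $M\tilde{T}$ is symmetric. Hence
\begin{equation*}
(M|\tilde{T}|M^{T})^{2} \leq \rho^{2}M\tilde{T}^{2}M^{T} = \rho^{2}\tilde{T}M^{T}M\tilde{T} \leq \rho^{4}\tilde{T}^{2}.
\end{equation*}
The matrix square root is monotone, so $M|\tilde{T}|M^{T}\leq\rho^{2}|\tilde{T}|$. Also, $0<f(t)\leq|t|+\eta\leq(1+\eta/\epsilon)f(t)$ for all real $t$, and $f(1)=1$. Thus $0<\tilde{Y}\leq|\tilde{T}|+\eta I\leq(1+\eta/\epsilon)\tilde{Y}$, and
\begin{equation*}
M\tilde{Y}M^{T} \leq \rho^{2}(|\tilde{T}|+\eta I) \leq \rho^{2}(1+\eta/\epsilon)\tilde{Y} < \tilde{Y}. \tag*{\qed}
\end{equation*}
\end{pf}

The next lemma factors a matrix of varying rank without adding columns. Its proof uses a standard device from the theory of $C^{*}$-algebras (compare \cite[Section 1.4]{Ped}).

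\begin{lem}
\label{lem:fact}
Let $\epsilon>0$, let the map $U_{0}:\R^{m}\to X$ satisfy $U_{0}U_{0}^{T}\geq T+2\epsilon I$, and let $g:\R\to[0,\infty)$ be continuous and vanish on $(-\infty,-\epsilon]$. Then $g(T)=UU^{T}$ for some map $U:\R^{m}\to X$.
\end{lem}

\begin{pf}
Let $G := g(T)^{1/2}$, $L := U_{0}^{T}G$ and $H := (L^{T}L)^{1/2}$. Then $H^{2}\geq G(T+2\epsilon I)G\geq\epsilon G^{2}$, so $\|Gx\|\leq\epsilon^{-1/2}\|Hx\|$ for all $x$. At each $\theta$, take the polar decomposition $L=\Omega H$, in which $\Omega^{T}\Omega$ is the orthogonal projector onto the range of $H$. This range contains that of $G$, so $U := G\Omega^{T}$ satisfies $UU^{T}=G^{2}$. It remains to prove that $U$ is continuous, since $\Omega$ need not be. For $t>0$, the matrix $U_{t} := G(H+tI)^{-1}L^{T}$ is continuous, and
\begin{equation*}
\|U-U_{t}\| = t\|G(H+tI)^{-1}\Omega^{T}\| \leq t\epsilon^{-1/2}.
\end{equation*}
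So $U$ is a uniform limit of continuous maps. \qed
\end{pf}

Replacing $B$ and $D$ by $-B$ and $-D$ replaces $S$ by $-S$ and $T$ by $-T$, and it preserves admissibility. So Lemmas \ref{lem:equiv}, \ref{lem:dim}, \ref{lem:2np} and \ref{lem:fact} also apply to $-T$, with $q$ in place of $p$.

\section{Tunability and minimality, proof of Theorems \ref{thm:crit}--\ref{thm:approx}}
\label{sec:proofs}

\noindent{\bf PROOF OF THEOREM \ref{thm:crit}.}

{\bf Necessity.} Let a tunable network with the model $\hat{M}$ in (\ref{eq:net}) realize the family. Fix $\theta$, and factor out the unobservable subspace of $(\hat{C},\hat{A})$. The quotient model $M'$ is observable, and it has the same behavior by note A2. If we identify the quotient with the orthogonal complement of that subspace, then $M'$ is a compression of $\hat{M}$, so it is a contraction. Thus $A'x=-x$ implies $C'x=0$, and hence $x=0$. By note A1, $M'$ is therefore similar to the observable model $M$ of $\mathcal{B}_{\theta}$. We obtain a surjective $\Pi:\R^{c+\ell}\to X_{\theta}$ with
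\begin{equation}
\diag(\Pi,I)\,\hat{M} = M\diag(\Pi,I). \label{eq:inter}
\end{equation}
It follows that $\Pi = \Ob^{+}\hat{\Ob}$, where $\hat{\Ob} := \col(\hat{C},\hat{C}\hat{A},\ldots,\hat{C}\hat{A}^{d-1})$, so $\Pi$ is continuous in $\theta$. Now $A\Pi\Sigma\Pi^{T} = \Pi\hat{A}\Sigma\Pi^{T}$ is symmetric, and $\Pi\Sigma\Pi^{T}C^{T} = \Pi\Sigma\hat{C}^{T} = \Pi\hat{B} = B$. So $T=\Pi\Sigma\Pi^{T}$ by Lemma \ref{lem:T}. With $\Pi=[U \;\; V]$ partitioned compatibly with $\Sigma$, we have $T=UU^{T}-VV^{T}$, and
\begin{equation*}
2UU^{T}-T = 2VV^{T}+T = \Pi\Pi^{T} > 0.
\end{equation*}
Hence $\kappa(T)\leq c$ and $\kappa(-T)\leq\ell$.

{\bf Sufficiency.} Normalize the form $Y$ of note A5, so that $\|M\|\leq\rho<1$. Since $c\geq\kappa(T)$, $\ell\geq\kappa(-T)$ and $\Theta$ is compact, there are maps $U_{0}:\R^{c}\to X$ and $V_{0}:\R^{\ell}\to X$, and an $\epsilon\in(0,1]$, such that
\begin{equation*}
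U_{0}U_{0}^{T}\geq T+2\epsilon I \quad\text{and}\quad V_{0}V_{0}^{T}\geq -T+2\epsilon I.
\end{equation*}
Let $f$ be as in Lemma \ref{lem:store}, and let $g(t) := (f(t)+t)/2$. Then $g$ is non-negative and vanishes on $(-\infty,-\epsilon]$. By Lemma \ref{lem:fact}, $g(T)=UU^{T}$ and $g(-T)=VV^{T}$ for some maps $U:\R^{c}\to X$ and $V:\R^{\ell}\to X$. Since $f$ is even, $\Pi := [U \;\; V]$ satisfies $\Pi\Pi^{T}=f(T)$ and $\Pi\Sigma\Pi^{T}=T$. We now normalize the form $f(T)$ in place of $Y$. In the new coordinates, by Lemma \ref{lem:store},
\begin{equation*}
\Pi\Pi^{T}=I, \qquad \Pi\Sigma\Pi^{T}=T, \qquad \|M\|<1.
\end{equation*}

Let $J := \diag(\Sigma\Pi^{T},I)$ and $K := \diag(\Pi^{T},I)M^{T}$. Then $J^{T}J=I$ and $\|K\|<1$, and $K_{1} := J^{T}K = \diag(T,I)M^{T}$ is symmetric with $\|K_{1}\|<1$. We seek a symmetric contraction $R$ with $RJ=K$. This is the extension problem solved by Kre\u{\i}n (see \cite{DKW}), and we use an explicit solution:
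\begin{equation*}
\Delta := (I-K_{1}^{2})^{1/2}, \qquad \Gamma := (K-JK_{1})\Delta^{-1}, \qquad
R := \begin{bmatrix}J&\Gamma\end{bmatrix}\begin{bmatrix}K_{1}&\Delta\\ \Delta&-K_{1}\end{bmatrix}\begin{bmatrix}J^{T}\\ \Gamma^{T}\end{bmatrix}.
\end{equation*}
Here $\Gamma^{T}J=0$ and $\Gamma^{T}\Gamma = \Delta^{-1}(K^{T}K-K_{1}^{2})\Delta^{-1}\leq I$, so $[J \;\; \Gamma]$ is a contraction. The middle factor is symmetric and orthogonal. Thus $R$ is a symmetric contraction, and $RJ = JK_{1}+\Gamma\Delta = K$. Moreover, $R$ is continuous and is unaffected by orthogonal changes of coordinates in $X$, so it is defined on all of $\Theta$. It therefore determines a tunable network (note A4). Transposing $RJ=K$ shows that the model (\ref{eq:net}) of this network satisfies (\ref{eq:inter}). By note A2, the network realizes the family. \qed

\medskip
The families that attain our bounds all have the following shape. Let $0\leq m\leq r$ with $r \geq 1$, fix distinct $\alpha_{1},\ldots,\alpha_{r}\in(0,\frac12)$, and let
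\begin{equation}
\begin{gathered}
A = \diag(\alpha_{1}J_{0},\ldots,\alpha_{m}J_{0},\alpha_{m+1},\ldots,\alpha_{r}), \qquad C = \tfrac{1}{4\sqrt{r}}[C_{1} \;\cdots\; C_{r}],\\
T = \diag(T_{\omega_{1}},\ldots,T_{\omega_{m}},t_{m+1},\ldots,t_{r}), \qquad B=TC^{T}, \qquad D=0,\\
\text{where } J_{0} := \begin{bmatrix}0&-1\\1&0\end{bmatrix} \text{ and } T_{\omega} := \begin{bmatrix}\operatorname{Re}\omega&\operatorname{Im}\omega\\ \operatorname{Im}\omega&-\operatorname{Re}\omega\end{bmatrix}.
\end{gathered}
\label{eq:fam}
\end{equation}
Here $C_{j}\in\R^{n\times 2}$ for $j\leq m$ and $C_{j}\in\R^{n}$ for $j>m$, and each $C_{j}$ has unit Frobenius norm. The numbers $\omega_{j}\in\C$ and $t_{j}\in\R$ have modulus at most one. The blocks of $A$ have disjoint spectra, and no nonzero real matrix annihilates an eigenvector $\col(1,\pm\im)$ of $J_{0}$, so $(C,A)$ is observable. Since $J_{0}T_{\omega}$ is symmetric, (\ref{eq:T}) holds and $S=S^{T}$. Also, $\|A\|<\frac12$ and $\|B\|,\|C\|\leq\frac14$, so $\|S\|_{\infty}\leq\frac18$. Hence continuous choices in (\ref{eq:fam}) give admissible families of order $m+r$ with Bezoutian form $T$. The eigenvalues of $T_{\omega}$ are $\pm|\omega|$.

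\medskip
\noindent{\bf PROOF OF THEOREM \ref{thm:worst}.} The map $\Ob:X\to\R^{nd}$ is injective, so $\kappa(\pm T)\leq nd$ by Lemma \ref{lem:equiv}. Part 1 then follows from Lemmas \ref{lem:dim} and \ref{lem:2np}. We prove part 2 in two cases.

{\bf Case (a): $d=p+q$.} We may assume that $p\geq q$, since changing the sign of $T$ interchanges $p$ and $q$. In (\ref{eq:fam}), take $m=q$ and $r=p$, and let every $\omega_{j}$ and $t_{j}$ equal $1$. Then $T$ is a signature matrix with $\pi(T)=p$ and $\nu(T)=q$, so the behavior is controllable. Choose integers $k_{j}$ with $0\leq k_{j}\leq 2n-1$ for $j\leq q$, and $0\leq k_{j}\leq n-1$ for $q<j\leq p$. Taking each in turn as large as possible, subject to the sum being at most $k$, gives
\begin{equation*}
\sum_{j\leq q}k_{j} = \min\{k,\,2nq-q\} \quad\text{and}\quad \sum_{j\leq p}k_{j} = \min\{k,\,nd-p\}.
\end{equation*}
Let $C_{j}$ range over the unit sphere of a fixed subspace of dimension $k_{j}+1$. Replacing $C_{j}$ by $-C_{j}$ amounts to changing the signs of the states in the $j$th block, which preserves $A$, $T$ and the behavior. So we obtain an admissible family over
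\begin{equation*}
\Theta = \R\mathrm{P}^{k_{1}}\times\cdots\times\R\mathrm{P}^{k_{p}},
\end{equation*}
and each coordinate axis in the $j$th block spans a copy of the tautological line bundle $L_{j}$ of the $j$th factor. The positive and negative eigenspaces of $T$ therefore form the bundles $L_{1}\oplus\cdots\oplus L_{p}$ and $L_{1}\oplus\cdots\oplus L_{q}$. By Lemma \ref{lem:equiv} and note B3,
\begin{equation*}
\kappa(T)\geq\min\{p+k,\,nd\} \quad\text{and}\quad \kappa(-T)\geq\min\{q+k,\,2nq\}.
\end{equation*}
So both inequalities in (\ref{eq:worst}) are equalities.

{\bf Case (b): $d<p+q$.} Take the disjoint union of the families from case (a) with pointwise counts $(p,d-p)$ and $(d-q,q)$. This has pointwise counts $(p,q)$. The first component gives equality in (\ref{eq:worst}) for $T$, and the second gives equality for $-T$. \qed

\medskip
\noindent{\bf PROOF OF THEOREM \ref{thm:cube}.} If every $\mathcal{B}_{\theta}$ is controllable, then $T$ is nonsingular. Its positive and negative eigenspaces are then vector bundles of ranks $p$ and $q$, and these are trivial since the cube is contractible. So part 1 follows from Lemma \ref{lem:equiv}. Part 2 is contained in Lemma \ref{lem:dim}.

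For part 3, we use (\ref{eq:fam}) with $n=1$, $m=k-1$, $r=m+2$ and a constant $C$, so the order is $2k$. We write $t_{+}$ and $t_{-}$ for $t_{m+1}$ and $t_{m+2}$. The torus $\mathbb{T} := \{\omega\in\C^{m} \mid |\omega_{1}|=\cdots=|\omega_{m}|=1\}$ embeds in $\R^{m+1}$ as a two-sided hypersurface. So the interior of the cube contains two disjoint closed tubular neighborhoods $N^{+}$ and $N^{-}$ of such tori, each with coordinates $(\sigma,u)\in\mathbb{T}\times[-1,1]$.

In both neighborhoods, let $\omega=\sigma$ when $|u|\leq\frac12$. As $|u|$ increases from $\frac12$ to $1$, move $\omega_{1},\ldots,\omega_{m}$ to $1$ along straight lines, \emph{one after another}. Outside the two neighborhoods, let $\omega=(1,\ldots,1)$. Then $\omega$ is continuous on the cube, and at most one $\omega_{j}$ vanishes at any point. Let $t_{+}=1-4|u|$ on the part $|u|\leq\frac12$ of $N^{+}$, and $t_{+}=-1$ elsewhere. Let $t_{-}=-1+4|u|$ on the part $|u|\leq\frac12$ of $N^{-}$, and $t_{-}=1$ elsewhere.

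We count the non-negative eigenvalues of $T$. Where $t_{+}\geq 0$, no $\omega_{j}$ vanishes, so there are at most $m+2$. Where $t_{+}<0$, the blocks $T_{\omega_{j}}$ contribute at most $m+1$ and $t_{-}$ contributes at most one. So $p\leq m+2$, and similarly $q\leq m+2$.

On the torus $u=0$ in $N^{+}$, we have $t_{+}=t_{-}=1$, so $p=m+2=k+1$. For $\omega_{j}=e^{\im\phi}$, the positive eigenspace of $T_{\omega_{j}}$ is spanned by $\col(\cos\frac{\phi}{2},\sin\frac{\phi}{2})$. Thus, if we identify this torus with $(\R\mathrm{P}^{1})^{m}$, then $E_{0}$ restricts to $L_{1}\oplus\cdots\oplus L_{m}\oplus\R^{2}$. Lemma \ref{lem:equiv} and note B3 (with two of the $k_{j}$ equal to zero) give $\kappa(T)\geq(m+2)+m=2k$. The same argument on $N^{-}$ gives $q=k+1$ and $\kappa(-T)\geq 2k$. Equality holds by part 2. \qed

\medskip
\noindent{\bf PROOF OF THEOREM \ref{thm:approx}.} Normalize any form $Y>0$. Since $T$ is nonsingular and $\Theta$ is compact, there is a $\mu>0$ with $|T|\geq\mu I$. Choose $\epsilon>0$ such that $d\epsilon\|\Ob^{+}\|^{2}<\mu$ for all $\theta$. Let the network have the model (\ref{eq:net}), and define $\hat{\Ob}$ as in the proof of Theorem \ref{thm:crit}. Cauchy's estimates in the disc $|z|<1$ give $\|\hat{C}\hat{A}^{j}\hat{B}-CA^{j}B\|\leq\epsilon$ for all $j \geq 0$. The $d\times d$ block Hankel matrices of these two sequences are $\hat{\Ob}\Sigma\hat{\Ob}^{T}$ and $\Ob T\Ob^{T}$, so these differ in norm by at most $d\epsilon$. With $[U \;\; V] := \Ob^{+}\hat{\Ob}$ partitioned compatibly with $\Sigma$, we obtain
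\begin{equation*}
\|UU^{T}-VV^{T}-T\|<\mu.
\end{equation*}
Hence $U^{T}$ is injective on the positive eigenspace of $T$, and $V^{T}$ is injective on the negative eigenspace. The result follows from Lemma \ref{lem:equiv}. \qed

\begin{rem}
The lower bounds do not require the realization to be internally passive, so they also extend \cite[Theorem 8]{H18}. Let $(A_{0},B_{0},C_{0},D_{0})$ be a continuous state-space realization of an admissible family, with input $\mathbf{i}$ and output $\mathbf{v}$, such that $A_{0}\Sigma=\Sigma A_{0}^{T}$, $B_{0}=\Sigma C_{0}^{T}$ and $D_{0}=D_{0}^{T}$ for a signature matrix $\Sigma$. With input $\mathbf{a}$ and output $\mathbf{b}$, the first three matrices become
\begin{equation*}
A_{1}=A_{0}-B_{0}(I+D_{0})^{-1}C_{0}, \qquad B_{1}=2B_{0}(I+D_{0})^{-1}, \qquad C_{1}=(I+D_{0})^{-1}C_{0}.
\end{equation*}
So $A_{1}\Sigma$ is symmetric and $B_{1}=2\Sigma C_{1}^{T}$. Similarly, for the observable realization in note A1, $A_{w}T$ is symmetric and $B_{w}=2TC_{w}^{T}$. The necessity argument, applied to these two realizations, again gives $T=\Pi\Sigma\Pi^{T}$ with $\Pi$ continuous and surjective. Hence $\pi(\Sigma)\geq\kappa(T)$ and $\nu(\Sigma)\geq\kappa(-T)$.
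\end{rem}

\begin{rem}
Strict passivity cannot be weakened to passivity in Theorem \ref{thm:crit}. For $\theta\in[-1,1]$, let $g=\col(1,2\theta)$ and $h=\col(1,|\theta|)$, and consider the controllable behaviors with impedance
\begin{equation*}
Z_{\theta}(\xi) = D_{0}+\frac{gg^{T}}{\xi+1}-\frac{hh^{T}}{\xi+2}, \qquad D_{0}=\diag(9,0).
\end{equation*}
The Hermitian part of $Z_{\theta}(\im\omega)$ is at least $(D_{0}+gg^{T}-2hh^{T})/(1+\omega^{2})$, which is non-negative. So each behavior is realized with one capacitor and one inductor. The family has the continuous minimal realization $A_{0}=\diag(-1,-2)$, $B_{0}=\col(g^{T},-h^{T})$, $C_{0}=[g \;\; h]$. Yet no tunable network of any size realizes it.

To see this, note that the derivation of (\ref{eq:inter}) did not use strictness. Since $\hat{M}$ is a contraction, (\ref{eq:inter}) shows that the continuous matrix $H := (\Pi\Pi^{T})^{-1}>0$ satisfies $M^{T}\diag(H,I)M\leq\diag(H,I)$. We take the state $\mathbf{w}$ in note A1 to be that of the above realization, and it follows that $\ddt(\frac12\mathbf{w}^{T}H\mathbf{w})\leq\|\mathbf{a}\|^{2}-\|\mathbf{b}\|^{2}=\mathbf{i}^{T}\mathbf{v}$. The second diagonal entry of $D_{0}$ is zero, so this inequality forces $HB_{0}$ and $C_{0}^{T}$ to have the same second column. That is, $H\col(2\theta,-|\theta|)=\col(2\theta,|\theta|)$. Dividing by $|\theta|$ and letting $\theta\to 0$ from each side gives $H(0)\col(\pm2,-1)=\col(\pm2,1)$. Adding these two equations shows that $H(0)$ has the eigenvalue $-1$, which is a contradiction.
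\end{rem}

\appendix
\section{Models and networks}
These notes collect the facts that we use about realizations and networks. For background, see \cite{PW,AV}.

\begin{description}
\item[A1] If $I+A$ is nonsingular, then the substitution $\mathbf{w}=\mathbf{x}+A\mathbf{x}+B\mathbf{a}$ turns (\ref{eq:model}) into the state-space system $\ddt\mathbf{w}=A_{w}\mathbf{w}+B_{w}\mathbf{a}$, $\mathbf{b}=C_{w}\mathbf{w}+D_{w}\mathbf{a}$, where
\begin{align*}
A_{w}&=(A-I)(A+I)^{-1}, & B_{w}&=2(A+I)^{-1}B,\\
C_{w}&=C(A+I)^{-1}, & D_{w}&=D-C(A+I)^{-1}B.
\end{align*}
This is a homeomorphism onto the state-space systems with $I-A_{w}$ nonsingular. It respects similarity, observability and the controllable subspace. Also, the eigenvalues of $A$ lie in the open unit disc if and only if those of $A_{w}$ lie in the open left half-plane. Now, a behavior (\ref{eq:beh}) with $P+Q$ nonsingular and $S$ proper has an observable state-space realization with input $\mathbf{a}$ and output $\mathbf{b}$, and conversely. This realization is unique up to similarity, and $\det(\xi I-A_{w})$ is a constant multiple of $\det(P+Q)$ \cite[Chapter 6]{PW}. The dimension of its controllable subspace is the McMillan degree of $S$, which is $\deg\det(P+Q)-\zeta(Q,P)$ \cite[note B2]{H18}.

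\item[A2] If $\Pi$ is surjective and (\ref{eq:inter}) holds, then $\hat{M}$ and $M$ are models of the same behavior. Indeed, choose coordinates in which $\Pi=[I \;\; 0]$. The equations of $\hat{M}$ then consist of those of $M$ for $\mathbf{x}_{1}$, together with an equation $((1+\ddt)I-(1-\ddt)\hat{A}_{22})\mathbf{x}_{2}=\mathbf{f}$, where $\mathbf{f}$ is determined by $\mathbf{x}_{1}$ and $\mathbf{a}$. The polynomial matrix on the left equals $2I$ at $\xi=1$, so it is nonsingular, and a smooth solution $\mathbf{x}_{2}$ always exists.

\item[A3] In an RLCT network, consider the voltages across the capacitors, inductors, ports and resistors, and the corresponding currents directed into the interconnection. Kirchhoff's laws and the transformer equations say that the voltages lie in a subspace $\mathcal{K}$ and the currents lie in $\mathcal{K}^{\perp}$. Scale the voltage and current of each element by reciprocal positive factors, so that the element has unit value. The interconnection then sends the incident waves to the reflected waves by the matrix $2P_{\mathcal{K}}-I$, where $P_{\mathcal{K}}$ is the orthogonal projector onto the scaled subspace. A unit resistor returns no wave, so $R$ is the principal submatrix of $2P_{\mathcal{K}}-I$ obtained by deleting the resistors. Write $\col(\mathbf{x}',\mathbf{b})=R\col(\mathbf{x},\mathbf{a})$, where $\mathbf{x}$ contains the waves that arrive from the capacitors and inductors. The equations of these elements are $(1+\ddt)\mathbf{x}=(1-\ddt)\Sigma\mathbf{x}'$, which gives (\ref{eq:net}).

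\item[A4] By note A3, $R$ is continuous in $\theta$ whenever the element values are positive and continuous and the subspace $\mathcal{K}$ is continuous. The latter holds, in particular, if the circuit and its turns ratios are fixed. Conversely, let $R$ be a continuous symmetric contraction. Then
\begin{equation*}
N := \col\big(((I+R)/2)^{1/2},\,((I-R)/2)^{1/2}\big)
\end{equation*}
is continuous with $N^{T}N=I$, and the leading block of $2NN^{T}-I$ is $R$. The multiport transformer $\mathbf{v}_{1}=N\mathbf{v}_{2}$, $\mathbf{i}_{2}=-N^{T}\mathbf{i}_{1}$, with its second side left open, has the range of $N$ as its subspace $\mathcal{K}$. Terminating the lower half of its first side in unit resistors gives the scattering matrix $R$.

\item[A5] The discrete-time strict bounded real lemma \cite[Chapter 21]{ZDG} states the following, with no controllability assumption. If the eigenvalues of $A$ lie in the open unit disc and $S$ in (\ref{eq:S}) satisfies $\|S\|_{\infty}<1$, then there is a $Y>0$ with $M\diag(Y,I)M^{T}<\diag(Y,I)$. These inequalities are convex in $Y$ and persist under small changes in $M$. So, for an admissible family, a partition of unity gives a form $Y>0$ that satisfies them for all $\theta$. After normalizing $Y$, compactness gives $\|M\|\leq\rho$ for some $\rho<1$.
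\end{description}

\section{Vector bundles}
These notes contain the standard facts that we use about real vector bundles (see \cite{Hus,MS}).

\begin{description}
\item[B1] Let $K\subseteq\Theta$ be a polyhedron of dimension at most $k$, let $E$ be a subbundle of $X|_{K}$ of rank at most $r$, and let $m\geq r+k$. Then the maps $W:X\to\R^{m}$ that are injective on $E$ are open and dense in the uniform topology. This follows from general position, since the non-injective linear maps from a fiber of $E$ to $\R^{m}$ form a finite union of manifolds of codimension at least $m-r+1>k$, and a small perturbation over $K$ extends to a small perturbation over $\Theta$.

\item[B2] A finite simplicial complex $K$ in $\R^{k}$, with $k\geq 1$, deformation retracts onto a subcomplex of dimension at most $k-1$. Indeed, as long as a $k$-simplex remains, some $(k-1)$-simplex is a face of exactly one $k$-simplex, and this pair can be collapsed. A bundle of rank $r$ over $K$ is isomorphic to the pullback of its restriction to that subcomplex. So, by note B1, it has an injective map to $\R^{r+k-1}$.

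\item[B3] Over a product of real projective spaces $\R\mathrm{P}^{k_{j}}$, let $L_{j}$ be the tautological line bundle of the $j$th factor. If $L_{1}\oplus\cdots\oplus L_{r}$ has an injective map to $\R^{m}$, then $m\geq r+k_{1}+\cdots+k_{r}$. Indeed, the mod $2$ cohomology ring of the product is generated by the classes $x_{j}=w_{1}(L_{j})$, subject only to $x_{j}^{k_{j}+1}=0$. By the Whitney product formula, the complementary bundle has total Stiefel--Whitney class $\prod_{j\leq r}(1+x_{j})^{-1}$. This contains the nonzero term $x_{1}^{k_{1}}\cdots x_{r}^{k_{r}}$, whose degree cannot exceed the rank $m-r$ of that bundle.
\end{description}

\begin{thebibliography}{99}

\bibitem{YT} D.~C. Youla, P. Tissi, $N$-port synthesis via reactance extraction, Part I, IEEE International Convention Record 14 (1966).

\bibitem{JW} J.~C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, Arch. Rational Mech. Anal. 45 (1972) 352--393.

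\bibitem{AV} B.~D.~O. Anderson, S. Vongpanitlerd, Network Analysis and Synthesis, Prentice-Hall, 1973.

\bibitem{BA} R.~R. Bitmead, B.~D.~O. Anderson, The matrix Cauchy index: properties and applications, SIAM J. Appl. Math. 33 (1977) 655--672.

\bibitem{HS} T.~H. Hughes, M.~C. Smith, Algebraic criteria for circuit realisations, in: Mathematical System Theory: Festschrift in Honor of Uwe Helmke, CreateSpace, 2013.

\bibitem{H18} T.~H. Hughes, On the internal signature and minimal electric network realizations of reciprocal behaviors, arXiv:1804.01489 (2018).

\bibitem{HB} T.~H. Hughes, E.~H. Branford, Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day, arXiv:2102.08855 (2021).

\bibitem{HRB} T.~H. Hughes, On reciprocal systems and controllability, arXiv:1712.09436.

\bibitem{Haz} M. Hazewinkel, Moduli and canonical forms for linear dynamical systems II: The topological case, Math. Systems Theory 10 (1977) 363--385.

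\bibitem{Bro} R.~W. Brockett, Some geometric questions in the theory of linear systems, IEEE Trans. Automat. Control 21 (1976) 449--455.

\bibitem{Seg} G. Segal, The topology of spaces of rational functions, Acta Math. 143 (1979) 39--72.

\bibitem{BD} C.~I. Byrnes, T.~E. Duncan, On certain topological invariants arising in system theory, in: New Directions in Applied Mathematics, Springer, 1982, pp.~29--71.

\bibitem{Byr} C.~I. Byrnes, On certain problems of arithmetic arising in the realization of linear systems with symmetries, Ast\'erisque 75--76 (1980) 57--65.

\bibitem{Wim} H.~K. Wimmer, Inertia theorems for matrices, controllability, and linear vibrations, Linear Algebra Appl. 8 (1974) 337--343.

\bibitem{Ped} G.~K. Pedersen, $C^{*}$-Algebras and Their Automorphism Groups, Academic Press, 1979.

\bibitem{DKW} C. Davis, W.~M. Kahan, H.~F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, SIAM J. Numer. Anal. 19 (1982) 445--469.

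\bibitem{PW} J.~W. Polderman, J.~C. Willems, Introduction to Mathematical Systems Theory: A Behavioral Approach, Springer, 1998.

\bibitem{ZDG} K. Zhou, J.~C. Doyle, K. Glover, Robust and Optimal Control, Prentice Hall, 1996.

\bibitem{Hus} D. Husemoller, Fibre Bundles, 3rd ed., Springer, 1994.

\bibitem{MS} J.~W. Milnor, J.~D. Stasheff, Characteristic Classes, Princeton University Press, 1974.

\end{thebibliography}

\end{document}
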